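# Almost Global Navigation of Disk Robots in Obstacle-Free Space Without Communication or Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ velocity-controlled balls of arbitrary radii in obstacle-free $\mathbb R^d$, $d\ge2$. For every collision-free goal configuration, however tightly packed, and every positive sensing range, however short, we construct a smooth, bounded, time-invariant feedback. Under it no collision ever occurs, and all but a measure zero set of initial configurations converge to the goal. The robots keep no state, send no messages and cannot identify one another. Each uses its own position, radius and goal, and the exact range and bearing of nearby robots. They share a generic coordinate frame and bounds on the size of the team and on the extent and resolution of the goal. After a polynomial time, the volume of initial configurations in a given ball that have not yet reached a neighborhood of the goal decays exponentially. With inputs that are unbounded near contact, almost global convergence extends to closed boxes that leave one free lane beside the goal and headroom proportional to $n$.

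**Index Terms.** Multi-agent systems, decentralized control, coordinated motion planning, deadlock, configuration space, almost global stability.

## I. Introduction

Local rules readily keep robots from colliding. It is much harder to make such rules deliver every robot to its destination. When the goal is densely packed, the robots that arrive first can shut a latecomer out, or enclose it in the wrong place. They must then leave their goals and later return, although nobody tells them to and they cannot remember having left.

Arslan, Guralnik and Koditschek [1] solved the centralized problem. Their hybrid controller uses cluster hierarchies to bring any number of balls, from almost every initial configuration, to an arbitrary collision-free goal. It reads the position of every robot. They name a distributed implementation and compact workspaces among their next objectives, motivated by animal groups whose global structure arises from local responses.

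We show that this convergence guarantee needs no coordinator, and no communication, identities or memory either. Call one common direction "up" and a perpendicular one "right". Each robot has a *personal distance*, slightly larger when its goal is higher, and follows four rules:

1. Move toward the height of your goal, and drift slowly toward the vertical line through it.
2. If a lower robot is within your personal distance, rise.
3. If any robot is well within your personal distance, step to the right.
4. If any robot is nearly touching you, stop moving horizontally.

A robot with a low goal rides close enough to those beneath it to dislodge them, and is not dislodged in return. The team therefore assembles a hierarchy of horizontal splits that no member knows.

The rules can stall when two neighbors are at almost the same height and neither clearly has to rise. Some stalling is topologically unavoidable for a continuous law. We show that a trajectory can fail only by spending a fixed fraction of its time in such ties. Ties can be made to expand volume as strongly as we wish, so the failing trajectories have measure zero.

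Theorem 2 is the main result. It concerns first-order, perfectly sensed balls in obstacle-free space that share a frame and a few constants. Theorem 3 treats closed boxes with a free lane and sufficient headroom. Table I lists the constituent problems.

**Table I. Constituent problems of local navigation**

| Problem | Solution | Description |
|---|---|---|
| 1 | Proposition 1 | Collision avoidance from every configuration |
| 2 | Propositions 2 and 3 | Formation of the goal hierarchy when ties are rare |
| 3 | Proposition 4 | Expansion of volume at ties |

Section II reviews earlier work and Section III introduces the goal hierarchy. Section IV reduces navigation to the three problems, and Section V solves them. Section VI adds walls and Section VII concludes. Detailed proofs are in the appendices.

## II. Related Literature

### A. Reactive Multirobot Motion Planning

*1) Centralized planners.* Most vector field planners with convergence proofs descend from navigation functions [2]. The construction of [3] treats disks in a disk-shaped workspace under conservative restrictions on the goal. The hybrid controller of [1] admits every goal in unbounded space. It can also preserve a prescribed 2-means hierarchy during the motion, which we do not attempt.

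*2) Decentralized planners.* In the decentralized navigation functions of [4], a robot need not know the goals of the others, but its potential encodes its possible collision relations with the rest of the team. Reciprocal velocity obstacles [5] and barrier certificates [6] give local collision avoidance without a guarantee of arrival; deadlock is analyzed in [7]. The multirobot scheme of [8] switches priority among the robots and assumes well-separated goals. Recent work obtains deadlock-free deconfliction without communication by giving the robots internal decision dynamics [9], or assembles shapes through messages between attached neighbors [10].

We know of no earlier continuous, memoryless, communication-free law with short-range sensing that is proved to reach arbitrary labeled goals almost globally for every $n$.

### B. The Use of Hierarchies and Volume

Several of our ingredients have precedents. Organizing convergence around separating hyperplanes that become invariant one after another comes from [1]. Planning by priority goes back to [11]. Removing balls from a packing one at a time by translation is classical; see [12]. Different virtual radii have been used to segregate robots without communication [13]. Positive divergence as a certificate of almost global convergence is the idea behind Rantzer's dual Lyapunov theorem [14]. We need positivity only on average along failing trajectories, and construct no density function.

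## III. Hierarchical Abstraction

### A. Configuration Space

Let $n,d\ge2$, and choose the unit of length so that the radii satisfy $0\le r_i\le\frac12$. Write the center of robot $i$ as $x_i=(w_i,z_i)\in\mathbb R^{d-1}\times\mathbb R$ and call $z_i$ its *height*. Let $e$ be the first basis vector of $\mathbb R^{d-1}$. Superscripts denote coordinates, so $w_i^1=w_i\cdot e$. The *gap* and *elevation* of a pair are

$$g_{ij}=\|x_i-x_j\|-r_i-r_j,\qquad \nu_{ij}=\frac{z_i-z_j}{\|x_i-x_j\|}.$$

The range and bearing from robot $i$ to the nearest point of robot $j$ determine both. The configuration space is

$$\mathrm{Conf}=\{x\in(\mathbb R^d)^n: g_{ij}>0\text{ for all }i\ne j\},$$

and the dynamics are $\dot x=f(x)$, with flow $\varphi^t$. Put $K_R=\{x\in(\mathbb R^d)^n:\|x_i\|\le R\text{ for all }i\}$.

**Definition 1.** A feedback for the goal $y$ is *$\varepsilon$-local* if there is one function $F$, the same for all robots, with

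$$f_i(x)=F\big(x_i,\;y_i,\;r_i,\;\{(g_{ij},\nu_{ij}):j\ne i,\ g_{ij}<\varepsilon\}\big),$$

where the last argument is an unlabeled multiset.

### B. The Goal Hierarchy

Write $y_i=(v_i,h_i)$.

**Definition 2.** Let $0<\varepsilon\le1\le D$. A goal $y$ is *$(\varepsilon,D)$-admissible* if $y\in K_D$ and, for all $i\neq j$,

$$g_{ij}(y)\ge2\varepsilon,\qquad |h_i-h_j|\ge\varepsilon .$$

Admissibility excludes no goal.

**Lemma 1.** *Let all gaps of $y\in K_D$ be at least $\gamma>0$. After a rotation of the frame, $y$ is $(\varepsilon,D)$-admissible for every $\varepsilon\le\min\{1,\gamma/(n^2\sqrt d)\}$. In almost every frame it is admissible for all sufficiently small $\varepsilon$.*

*Proof.* The component of a uniformly random unit vector along a fixed direction has absolute value at most $t$ with probability at most $t\sqrt d$. Take $t=1/(n^2\sqrt d)$, apply a union bound over the pairs, and use $\|y_i-y_j\|\ge\gamma$. The second assertion only requires distinct heights. ∎

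For the analysis, number the robots so that $h_1<\dots<h_n$. The robots do not know these numbers. The nested clusters $\{k,\dots,n\}$ form a binary hierarchy, and at the goal a horizontal hyperplane separates the center of robot $k$ from those of robots $k+1,\dots,n$.

Robot $i$ is *parked* if $\|w_i-v_i\|\le\varepsilon/4$ and $|z_i-h_i|\le\varepsilon/4$. Let $\mathcal P$ be the set of configurations in which all robots are parked.

**Lemma 2.** *Let $y$ be admissible and $i<k$. If robot $i$ is parked, $\|w_k-v_k\|\le\varepsilon/4$ and $z_k\ge h_k-\varepsilon/4$, then $g_{ik}\ge\varepsilon$.*

*Proof.* The point $x_i$ is within $\varepsilon/2$ of $y_i$, and $x_k$ is within $\varepsilon/2$ of the upward ray from $y_k$. Since $h_i<h_k$, the point of this ray closest to $y_i$ is $y_k$. Hence $g_{ik}\ge g_{ik}(y)-\varepsilon$. ∎

## IV. Local Navigation Framework

### A. Generic Components

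We seek a smooth vector field $f$ on $\mathrm{Conf}$ that solves three problems.

**Problem 1 (Safety).** Ensure that $\|f_i\|\le2$ and that every solution remains in $\mathrm{Conf}$ for all $t\ge0$.

**Problem 2 (Progress).** Make $\mathcal P$ positively invariant, with $y$ exponentially stable and attracting all of $\mathcal P$. Find a closed set $\mathcal T\subset\mathrm{Conf}$, a number $\theta>0$ and times $T_R$ with the following property. For $R\ge D$ and $T\ge T_R$, every solution that starts in $K_R$ and spends at most $\theta T$ of the interval $[0,T]$ in $\mathcal T$ satisfies $x(T)\in\mathcal P$.

**Problem 3 (Expansion).** For some $\Lambda\ge2dn$, ensure that

$$\operatorname{div}f\ge-\Lambda+\frac{3\Lambda}{\theta}\,\mathbf 1_{\mathcal T}.$$

### B. Correctness

**Theorem 1.** *If $f$ solves Problems 1–3, then for all $R\ge D$ and $T\ge T_R$,*

$$\operatorname{vol}\{x\in K_R\cap\mathrm{Conf}:\varphi^T(x)\notin\mathcal P\}\le e^{-T}\operatorname{vol}K_R. \tag{1}$$

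*In particular, almost every solution converges to $y$.*

*Proof.* Let $N$ be the set on the left. Solutions from $N$ spend more than $\theta T$ in $\mathcal T$. By Liouville's formula, the Jacobian determinant of $\varphi^T$ is at least $e^{2\Lambda T}$ on $N$. The map $\varphi^T$ is injective and sends $N$ into $K_{R+2T}$. Therefore

$$e^{2\Lambda T}\operatorname{vol}N\le(1+2T/R)^{dn}\operatorname{vol}K_R\le e^{\Lambda T}\operatorname{vol}K_R ,$$

which gives (1). A point of $K_R\cap\mathrm{Conf}$ that does not converge belongs to $N$ for every $T$. Let $T\to\infty$ and take the union over integers $R\ge D$. ∎

## V. Local Navigation of Euclidean Spheres

### A. The Vector Field

The shared data are the frame, the numbers $n,\varepsilon,D$, and a number $X$ with

$$\max_i\,(v_i^1+r_i)\le X\le D+1 .$$

The choice $X=D+1$ always works. In the constants, $n$ may be any upper bound on the size of the team.

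**Table II. Constants**

| Symbol | Value | Role |
|---|---|---|
| $\eta$ | $\varepsilon^2/(24D)$ | width of the cutoffs |
| $Z,\ Y$ | $2(D+n),\ 13D$ | eventual vertical and horizontal ranges |
| $\alpha$ | $\eta/(20Z)$ | sidestep speed |
| $\beta$ | $\varepsilon\alpha/(40n)$ | drift speed |
| $T_*$ | $9nY/(\varepsilon\beta)$ | time to form the hierarchy |
| $\theta$ | $\eta/(64n^2T_*)$ | tolerated fraction of ties |
| $\Lambda$ | $3dn^2/\eta$ | bound on contraction |
| $\mu$ | any number in $(0,\ \theta/(96\Lambda)]$ | width of a tie |

The personal distance of robot $i$ depends only on its own goal:

$$\rho_i=\frac\varepsilon2+\frac{\varepsilon h_i}{8D}.$$

We will use the immediate bounds

$$\mu\le\beta\le\frac\alpha2,\qquad \alpha\le\frac{\varepsilon}{1000},\qquad \frac{20Z}{\varepsilon}\le\frac1\beta\le T_* ,$$

$$3\eta\le\rho_i<\varepsilon-\eta,\qquad \rho_j\ge\rho_i+3\eta\quad(i<j). \tag{2}$$

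Fix the following smooth functions.

- $S:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $S'\le2$.
- $\kappa_a(g)=1-S((g-a)/\eta)$. It equals $1$ for $g\le a$ and $0$ for $g\ge a+\eta$.
- $H:\mathbb R\to[0,1]$ is nondecreasing, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, and satisfies $H(t)=t+1/(8n)$ on $[0,\frac34]$.
- $\sigma(u)=u/\sqrt{1+\|u\|^2}$, for scalars or vectors $u$.

**Table III. Quantities evaluated by robot $i$** (products are over $j\ne i$)

| Term | Formula |
|---|---|
| Support from $j$ | $a_{ij}=\kappa_{\rho_i}(g_{ij})\,H\big(\nu_{ij}/(\mu g_{ij})\big)$ |
| Lift | $A_i=1-\prod_j(1-a_{ij})$ |
| Sidestep | $E_i=1-\prod_j\big(1-\kappa_{\rho_i-2\eta}(g_{ij})\big)$ |
| Brake | $B_i=\prod_j\big(1-\kappa_\eta(g_{ij})\big)$ |
| Limit on sidesteps | $C_i=\kappa_{X+2\varepsilon}(w_i^1-r_i)$ |
| Vertical attraction | $G_i=\frac12\sigma(h_i-z_i)$ |

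The control law is

$$\boxed{\ \dot z_i=f_i^z:=A_i+(1-A_i)G_i,\qquad \dot w_i=B_i\big(\alpha E_iC_i\,e+\beta\,\sigma(v_i-w_i)\big).\ } \tag{3}$$

It is smooth on $\mathrm{Conf}$. By (2), a robot with $g_{ij}\ge\varepsilon$ contributes the factor $1$ to every product. Thus (3) is $\varepsilon$-local, and the work of each robot is linear in the number of robots it senses.

**Theorem 2.** *Let $d\ge2$ and $0\le r_i\le\frac12$. For every $(\varepsilon,D)$-admissible goal $y$, the smooth $\varepsilon$-local feedback (3) has the following properties in obstacle-free $\mathbb R^d$.*

1. *Speeds are at most $2$, and no solution ever has a collision.*
2. *The goal is exponentially stable, and its basin is all of $\mathrm{Conf}$ except a set of measure zero.*
3. *There is an absolute constant $c_0$ such that (1) holds whenever $R\ge D$ and $T\ge c_0\,n^5D^3R/\varepsilon^6$.*

*By Lemma 1, such a feedback exists for every $y\in\mathrm{Conf}$ and every positive sensing range.*

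*Proof.* Propositions 1, 3 and 4 below solve Problems 1, 2 and 3, with $T_R=\max\{1/\theta,16R/\beta\}$. Table II gives $1/\theta=O(n^5D^4/\varepsilon^6)$ and $1/\beta=O(n^2D^2/\varepsilon^3)$. Apply Theorem 1. ∎

No smooth feedback, even a centralized one, can make the exceptional set empty. The basin of an asymptotically stable equilibrium is contractible [15], whereas $\mathrm{Conf}$ retracts onto a sphere.

### B. Collision Avoidance

**Proposition 1.** *The field (3) solves Problem 1.*

*Proof.* See Appendix II-A. ∎

### C. Formation of the Hierarchy

A configuration has an *intrusion* if $g_{ij}<\rho_i-\eta$ for some $i<j$. In the absence of intrusions all $B_i$ equal $1$, and no robot is made to sidestep by a robot with a higher goal.

**Proposition 2.** *Suppose that, throughout a time interval of length $T_*$, a solution of (3) has no intrusion and satisfies*

$$h_i-\varepsilon/4\le z_i\le h_n+2n-1,\qquad \|w_i-v_i\|\le Y\qquad\text{for all } i. \tag{4}$$

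*Then it lies in $\mathcal P$ at the end of the interval.*

*Proof.* See Appendix II-B. ∎

To control intrusions, define the *tie set*

$$\mathcal T=\{x\in\mathrm{Conf}:\ g_{ij}\le\rho_i,\ z_i\ge z_j\text{ and }A_i\le\tfrac34\text{ for some }i\ne j\}.$$

Horizontal motion is slow, so an intrusion needs a long period of close contact. Outside $\mathcal T$ the upper robot of a close pair keeps rising. Heights are bounded, so a long contact must include time in $\mathcal T$.

**Proposition 3.** *The field (3) solves Problem 2 with this $\mathcal T$, the $\theta$ of Table II, and $T_R=\max\{1/\theta,16R/\beta\}$.*

*Proof.* See Appendix II-C. ∎

### D. Expansion at Ties

**Proposition 4.** *The field (3) satisfies $\operatorname{div}f\ge-\Lambda+\mathbf 1_{\mathcal T}/(32\mu)$, and so solves Problem 3.*

*Proof.* See Appendix II-D. ∎

Neither $\theta$ nor $\Lambda$ depends on $\mu$. This is what allows $\mu$ to be chosen last.

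## VI. Navigation in a Closed Box

Let $W=\prod_{m=1}^d(a_m,b_m)$, and let $\mathrm{Conf}(W)$ consist of the configurations in $\mathrm{Conf}$ whose closed balls lie in $W$. Rising robots must now be kept off the ceiling, so we add a vertical barrier. Put $\psi(g)=\int_g^\infty\kappa_0(t)\,dt/t$, which vanishes for $g\ge\eta$ and diverges as $g\downarrow0$. Define

$$U=\sum_{i<j}\psi(g_{ij})+\sum_i\big(\psi(z_i-r_i-a_d)+\psi(b_d-z_i-r_i)\big),$$

$$\dot z_i=f_i^z+p_i,\qquad p_i=-\partial U/\partial z_i, \tag{5}$$

and keep $\dot w_i$ as in (3). With $a_d,b_d$ among the shared constants, this law is still smooth and $\varepsilon$-local. It is unbounded near contact.

**Theorem 3.** *Let $W$ lie in the ball of radius $D$ about the origin. Let $y\in\mathrm{Conf}(W)$ be $(\varepsilon,D)$-admissible, and take $X=\max_i(v_i^1+r_i)$. Suppose that*

$$b_1>X+2\max_ir_i+3\varepsilon,\qquad b_d\ge h_n+2n,\qquad h_i-r_i\ge a_d+\varepsilon\ \text{ for all }i .$$

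*If $\mu$ is sufficiently small in terms of $n,d,\varepsilon,D$, then every solution of (5) remains in $\mathrm{Conf}(W)$, the goal is exponentially stable, and almost every configuration of $\mathrm{Conf}(W)$ converges to it.*

*Proof.* See Appendix II-E. ∎

Only the height of the box has to grow with $n$. For example, any number of equal disks can sort themselves into one column in a sufficiently long rectangle barely more than two diameters wide. In a rectangle narrower than two diameters they could not pass one another at all. The theorem thus applies well beyond the threshold at which the configuration space of disks stops having the homotopy type of that of points [16].

## VII. Conclusion

For first-order balls in obstacle-free space, the almost global navigation guarantee of [1] can be achieved by one smooth local rule, given a shared frame and shared constants. Proposition 1 gives safety. Propositions 2 and 3 show that the goal hierarchy forms unless ties persist. Proposition 4 confines persistent ties to a null set of initial configurations. Theorem 3 carries the result to boxes with a free lane and linear headroom.

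Our constants are polynomial but very conservative, and the gain near a tie is high. We have not analyzed sensor noise and report no simulations. Interior obstacles, second-order dynamics, constants independent of $n$, and robots without a common frame remain open.

## Appendix I. Properties of the Vector Field

From (3),

$$-\tfrac12<G_i<\tfrac12,\qquad G_i\le f_i^z\le1,\qquad \|\dot w_i\|\le2\alpha .$$

Along any motion,

$$\dot g_{ij}\ge\nu_{ij}(\dot z_i-\dot z_j)-\|\dot w_i\|-\|\dot w_j\|. \tag{6}$$

Derivatives of Lipschitz functions of time are understood almost everywhere.

**Lemma 3 (Close pairs).** *If $g_{ij}\le\min\{\rho_i,\rho_j\}$, then*

$$\nu_{ij}(f_i^z-f_j^z)\ge-2\mu g_{ij}.$$

*If also $z_i\ge z_j$ and $x\notin\mathcal T$, then $f_i^z\ge\frac12$.*

*Proof.* The first expression is symmetric in $i$ and $j$, so assume $\nu_{ij}\ge0$. If $\nu_{ij}\ge\mu g_{ij}$, then $a_{ij}=1$, and so $f_i^z=1\ge f_j^z$. Otherwise use $|f_i^z-f_j^z|\le2$. For the second claim, $A_i>\frac34$ gives $f_i^z\ge\frac34-\frac18$. ∎

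**Lemma 4 (Confinement).** *Let a solution of (3) start in $K_R$, with $R\ge D$.*

1. *For $t\ge12R$, all heights are at most $h_n+2n-1$.*
2. *For $t\ge20R/\varepsilon$, we have $z_i\ge h_i-\varepsilon/4$ for all $i$.*
3. *Once the total time without intrusion reaches $4R/\beta$, we have $\|w_i-v_i\|\le Y$ for all $i$ from then on.*

*Proof.* 1) Sort the heights as $z_{(1)}\le\dots\le z_{(n)}$ and put

$$M=\max_k\big(z_{(k)}-2(k-1)\big).$$

At almost every time, $\dot M=\dot z_i$ for a robot $i$ with $z_i=z_{(k)}$, where $k$ attains the maximum. If $k>1$, maximality gives $z_{(k-1)}\le z_{(k)}-2$. Hence every robot lower than $i$ is out of its range, and $A_i\le nH(0)=\frac18$. If $M\ge h_n+1$, then $G_i\le-1/(2\sqrt2)$, so

$$\dot M\le\frac18-\frac7{16\sqrt2}<-\frac16 .$$

Since $M(0)-h_n\le2R$, we have $M\le h_n+1$ for $t\ge12R$.

2) Whenever $z_i\le h_i-\varepsilon/4$, we have $\dot z_i\ge\frac12\sigma(\varepsilon/4)\ge\varepsilon/10$. The initial deficit is at most $2R$.

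3) Let $u=w_i-v_i$, and let $q(u)$ be its distance from the segment $[0,6D]e$. If $C_i\ne0$, then $u^1\le2D+4\le6D$, so a sidestep never increases $q$. Where $q>0$, convexity and $q(0)=0$ give $\nabla q\cdot u\ge q$. Also $\sqrt{1+\|u\|^2}\le q+7D$. Therefore

$$\dot q\le-B_i\,\beta\,\frac{q}{q+7D}.$$

Thus $q$ never increases, and it decreases at rate at least $\beta/2$ when $q\ge7D$ and there is no intrusion. Initially $q\le2R$. Finally, $q\le7D$ implies $\|u\|\le13D=Y$. ∎

The next lemma allows an additional vertical input, for use in Theorem 3.

**Lemma 5 (Counting intrusions).** *Let $0\le t_0\le T$. On $[t_0,T]$, let $x(t)\in\mathrm{Conf}$ follow (3) with a continuous input $p(t)\in\mathbb R^n$ added to $\dot z$, and let all heights stay in an interval of length $Z$. For $I\subset[t_0,T]$ put*

$$c(I)=\int_I\big(\mathbf 1_{\mathcal T}(x(t))+\|p(t)\|\big)\,dt .$$

*Suppose that $T\ge1/\theta$ and $c([t_0,T])\le\theta T$. Then the intrusion times in $[t_0,T]$ are covered by at most $T/(16T_*)$ intervals of total length at most $T/8$. If $t_0\le T/2$, then $[T/2,T]$ contains a closed interval of length $2T_*$ with no intrusion.*

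*Proof.* Fix $i<j$. Consider the components $I$ of $\{t\in[t_0,T]:g_{ij}<\rho_i\}$ on which $g_{ij}$ drops below $\rho_i-\eta$. By Lemma 3, on such a component the derivative of $\max\{z_i,z_j\}$ is at least $\frac12-\mathbf 1_{\mathcal T}-\|p\|$. Hence

$$|I|\le2Z+2c(I). \tag{7}$$

By (6) and Lemma 3, $\dot g_{ij}\ge-5\alpha-2\|p\|$ on $I$. Unless $I$ contains $t_0$, it begins with $g_{ij}=\rho_i$, and so

$$\eta\le5\alpha|I|+2c(I)\le10\alpha Z+3c(I)=\eta/2+3c(I).$$

Thus all but one of these components have $c(I)\ge\eta/6$. Their number is at most $1+6\theta T/\eta\le7\theta T/\eta$. By (7), their total length is at most $16Z\theta T/\eta$. Summing over fewer than $n^2/2$ pairs gives at most $T/(16T_*)$ intervals, of total length at most $ZT/(8T_*)\le T/8$.

Since $T\ge1/\theta\ge16T_*$, their complement in $[T/2,T]$ consists of at most $T/(8T_*)$ intervals. These have total length at least $3T/8$, so one has length at least $3T_*$. ∎

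## Appendix II. Proofs

### A. Proof of Proposition 1

The speed bound is immediate. If $g_{ij}\le\eta$, then $B_i=B_j=0$, and (6) and Lemma 3 give $\dot g_{ij}\ge-2\mu g_{ij}$. Therefore

$$g_{ij}(t)\ge e^{-2\mu t}\min\{g_{ij}(0),\eta\}.$$

On every bounded time interval the solution stays in a compact subset of $\mathrm{Conf}$. It therefore exists for all $t\ge0$. ∎

### B. Proof of Proposition 2

Measure time from the start of the interval. We prove by induction on $k$ that, from time $kT_*/n$ to the end of the interval,

$$\text{every robot } i\le k\text{ is parked and satisfies } g_{ij}\ge\rho_j\text{ for all }j>i. \tag{8}$$

The case $k=0$ is empty. Assume (8) for $k-1$. All brake factors equal $1$, and by (4) all heights lie in an interval of length $Z$.

*Step 1: Robot $k$ reaches its column.* For $i<k$, (8) gives $g_{ik}\ge\rho_k$. For $j>k$, the absence of intrusions gives $g_{kj}\ge\rho_k-\eta$. Hence $E_k=0$ and $\dot w_k=\beta\sigma(v_k-w_k)$. Since $\sigma(\varepsilon/4)\ge\varepsilon/5$, after time at most $5Y/(\varepsilon\beta)$ we have $\|w_k-v_k\|\le\varepsilon/4$, and this persists. By Lemma 2, the robots $i<k$ are then out of the range of robot $k$.

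*Step 2: Robot $k$ descends.* Now $A_k>0$ only if $g_{kj}<\rho_k+\eta$ for some $j>k$. For such a $j$, (2) gives $g_{kj}<\rho_j-2\eta$, so $E_j=1$. Moreover

$$w_j^1-r_j\le w_k^1+r_k+g_{kj}\le X+2\varepsilon ,$$

so $C_j=1$. Consequently, for every $j>k$,

$$\dot w_j^1\ge\alpha\,\mathbf 1_{\{g_{kj}<\rho_k+\eta\}}-\beta .$$

By (4), $w_j^1$ stays in an interval of length $2Y$. During any period of length $\tau$, the total time $\ell$ with $A_k>0$ therefore satisfies

$$\ell\le\frac{n(2Y+\beta\tau)}{\alpha}=\frac{\varepsilon Y}{20\beta}+\frac{\varepsilon\tau}{40}.$$

Suppose that $z_k>h_k+\varepsilon/4$ throughout this period. Then $\dot z_k\le-\varepsilon/10$ when $A_k=0$, and $\dot z_k\le1$ always. Thus

$$-Z\le\ell-\frac{\varepsilon(\tau-\ell)}{10}\le2\ell-\frac{\varepsilon\tau}{10}\le\frac{\varepsilon Y}{10\beta}-\frac{\varepsilon\tau}{20}.$$

It follows that $\tau\le20Z/\varepsilon+2Y/\beta<3Y/\beta$. So robot $k$ is parked within a further time $3Y/\beta$.

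*Step 3: The split is invariant.* By (4), every $j>k$ has $z_j\ge h_k+3\varepsilon/4$. While $z_k\le h_k+\varepsilon/2$, any such robot within range has

$$\nu_{kj}\le-\varepsilon/8\le-\mu g_{kj},$$

and so $a_{kj}=0$. Hence $A_k=0$ and $\dot z_k=G_k$. Robot $k$ stays parked.

*Step 4: The others keep their distance.* Let $j>k$ and $g_{kj}\le\rho_j$. Since $z_j-z_k\ge\varepsilon/2$, we have $\nu_{jk}\ge\varepsilon/4\ge\mu g_{kj}$. Thus $\dot z_j=1$, whereas $\dot z_k<\frac12$. By (6),

$$\dot g_{kj}\ge\varepsilon/8-4\alpha\ge\varepsilon/10 .$$

Within time $10$ we have $g_{kj}\ge\rho_j$, and this persists.

The four steps take time at most

$$\frac{5Y}{\varepsilon\beta}+\frac{3Y}\beta+10\le\frac{T_*}{n}.$$

This proves (8), and the case $k=n$ proves the proposition. ∎

### C. Proof of Proposition 3

On $\mathcal P$ all gaps are at least $\varepsilon$, by Lemma 2. There (3) reduces to

$$\dot z_i=\tfrac12\sigma(h_i-z_i),\qquad \dot w_i=\beta\sigma(v_i-w_i).$$

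So $\mathcal P$ is positively invariant, and solutions in it converge exponentially to $y$.

Let $T\ge T_R$, and let a solution from $K_R$ spend at most $\theta T$ of $[0,T]$ in $\mathcal T$. Put $t_0=20R/\varepsilon\le T/8$. By Lemma 4, the height bounds in (4) hold from $t_0$ on. Hence Lemma 5 applies with $p=0$.

The time without intrusion in $[t_0,T/2]$ is at least $3T/8-T/8\ge4R/\beta$. By Lemma 4, all of (4) holds on $[T/2,T]$. Lemma 5 supplies an interval there with no intrusion and length at least $T_*$. Proposition 2 and the invariance of $\mathcal P$ give $x(T)\in\mathcal P$. ∎

### D. Proof of Proposition 4

Every cutoff has derivative at most $2/\eta$ in absolute value, and the gaps are $1$-Lipschitz in $x_i$. Hence

$$\operatorname{div}_{w_i}\dot w_i\ge-\frac{6\alpha n}{\eta}-\beta d\ge-\frac n\eta-d .$$

For the vertical component, put $P_{ij}=\prod_{k\ne i,j}(1-a_{ik})\in[1-A_i,1]$. Then

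$$\frac{\partial f_i^z}{\partial z_i}\ge-\frac12+(1-G_i)\sum_{j\ne i}P_{ij}\frac{\partial a_{ij}}{\partial z_i}.$$

Write $g=g_{ij}$, $\nu=\nu_{ij}$ and $\xi=\nu/(\mu g)$. Direct differentiation gives

$$\frac{\partial a_{ij}}{\partial z_i}=\kappa_{\rho_i}'(g)\,\nu H(\xi)+\frac{\kappa_{\rho_i}(g)H'(\xi)}{\mu g}\left(\frac{1-\nu^2}{\|x_i-x_j\|}-\frac{\nu^2}{g}\right). \tag{9}$$

The first term is at least $-2/\eta$. The second can be nonzero only if $g<1$, $\|x_i-x_j\|<2$ and $|\nu|\le\mu g$. In that case the bracket is at least $(1-\mu^2)/2-\mu^2\ge\frac14$. So the second term is always at least $\kappa_{\rho_i}(g)H'(\xi)/(4\mu)\ge0$.

Apart from these nonnegative terms, the contributions to $\operatorname{div}f$ sum to at least

$$-n\left(\frac{4n}\eta+d+\frac12\right)\ge-\Lambda .$$

Now let the pair $(i,j)$ witness $x\in\mathcal T$. Then $\kappa_{\rho_i}(g)=1$, $\xi\ge0$, and $H(\xi)=a_{ij}\le A_i\le\frac34$. Thus $\xi\in[0,\frac34]$ and $H'(\xi)=1$. Since $P_{ij}\ge\frac14$ and $1-G_i\ge\frac12$, the second term of (9) contributes at least $1/(32\mu)$ to the divergence. By Table II, this is at least $3\Lambda/\theta$. ∎

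### E. Proof of Theorem 3

*Safety.* Every horizontal coordinate other than the first moves monotonically toward its goal value. The coordinate $w_i^1$ does not decrease when $w_i^1\le v_i^1$, and does not increase when $w_i^1\ge X+r_i+3\varepsilon$. So each solution stays a positive distance from the side walls.

If $\psi'(g_{ij})\ne0$, then $B_i=B_j=0$. Horizontal motion therefore does not change $U$, and

$$\dot U=-\|p\|^2-p\cdot f^z\le n/4 .$$

Thus $U$ is bounded on bounded time intervals, and solutions remain in $\mathrm{Conf}(W)$ for all $t\ge0$. On $\mathcal P$ we have $p=0$, so stability and the invariance of $\mathcal P$ are as before.

*The barrier is small on average.* The proof of Lemma 4(1) remains valid. Indeed, the robot considered there has no lower robot in range and is far from the floor, so $p_i\le0$. From $t_0=12D$ on, all heights are at most $h_n+2n-1$, and the ceiling terms of $U$ vanish. For $t\ge t_0$,

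$$\dot U=-\|p\|^2+\sum_{i<j}\psi'(g_{ij})\,\nu_{ij}(f_i^z-f_j^z)+\sum_i\psi'(z_i-r_i-a_d)\,f_i^z .$$

We have $-1/g\le\psi'(g)\le0$, so by Lemma 3 each pair term is at most $2\mu$. A floor term is nonzero only when $z_i<h_i$, and then $f_i^z>0$ makes it nonpositive. Hence $\dot U\le-\|p\|^2+n^2\mu$. Since $U\ge0$,

$$\limsup_{T\to\infty}\frac1T\int_{t_0}^T\|p\|^2\,dt\le n^2\mu . \tag{10}$$

*The barrier contracts volume only moderately.* Let $t\ge t_0$ and $z_i>z_j$. Sum $p_k$ over the robots higher than $j$. Forces between two such robots cancel, and all remaining terms are nonnegative. Hence

$$|\psi'(g_{ij})\,\nu_{ij}|\le\sqrt n\,\|p\| .$$

Summing over all robots gives the same bound for each floor force.

Next, $\psi''(g)\le g^{-2}+2/(\eta g)$, and $|\psi'(g)|\ge1/(2g)$ for $g\le\eta/4$. It follows that $\psi''\le6(\psi')^2+24/\eta^2$ everywhere. Since $\psi'\le0$,

$$\frac{\partial^2\psi(g_{ij})}{\partial z_i^2}=\psi''\nu_{ij}^2+\psi'\,\frac{1-\nu_{ij}^2}{\|x_i-x_j\|}\le6(\psi'\nu_{ij})^2+\frac{24}{\eta^2}.$$

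The floor terms are bounded in the same way. Thus, for $t\ge t_0$, the barrier adds at least $-c_1(1+\|p\|^2)$ to the divergence, where $c_1$ depends only on $n$ and $\eta$.

*Ties are rare for almost every solution.* Let $J_T$ be the Jacobian determinant of the time-$T$ map. This map sends $\mathrm{Conf}(W)$ injectively into itself, so $\int J_T\le\operatorname{vol}\mathrm{Conf}(W)<\infty$. By Markov's inequality and the Borel–Cantelli lemma, almost every initial configuration has $J_T\le T^2$ for all large integers $T$.

Fix such a configuration. Liouville's formula, Proposition 4, (10) and the Cauchy–Schwarz inequality give, along the integers,

$$\limsup_{T\to\infty}\frac1T\int_{t_0}^T\big(\mathbf 1_{\mathcal T}+\|p\|\big)\,dt\le32\mu\big(\Lambda+c_1+c_1n^2\mu\big)+n\sqrt\mu .$$

Choose $\mu$ so that the right side is less than $\theta$.

*Convergence.* All heights lie in an interval of length $2D\le Z$. For a large integer $T$, Lemma 5 therefore gives an interval of length $2T_*$, after $t_0$, with no intrusion. On it only the floor terms of the barrier can act, and they push upward.

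As in Lemma 4(2), after time $20D/\varepsilon\le T_*$ in this interval we have $z_i\ge h_i-\varepsilon/4$ for all $i$. During its second half, $p=0$. The bounds (4) hold there as well, since $\|w_i-v_i\|\le2D$ in $W$. By Proposition 2 the solution enters $\mathcal P$, and so it converges to $y$. ∎
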